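# A HELLY-TYPE THEOREM FOR COMMON FIXED POINT PROBLEMS AND SUPERIORIZATION WITH COUNTABLE FAMILIES OF MAPS

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider countably many continuous quasi-nonexpansive maps of a Hilbert space which have a common fixed point and a uniform attraction property. At each step our algorithm examines a finite window of maps and applies the one with the largest displacement. Convergence is known when one map has a boundedly compact range and the windows increase to the whole family. We prove that if the fixed point set of this map has dimension $n$, then it suffices that this map and any $2n$ others share a window infinitely often, however rarely. The number $2n$ is best possible when the space has dimension greater than $n$. In $R^n$, $n\ge2$, with no distinguished map, the corresponding number is $2n-2$ or $2n-1$. With no bound on the dimension, a requirement of this kind guarantees convergence if and only if it covers all finite subfamilies outside some finite set of maps. The convergence theorems allow summable errors and apply to superiorized algorithms.

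**Key words:** *common fixed point, control sequence, Helly-type theorem, Hilbert space, superiorization*

**Mathematics Subject Classification:** *47H09, 47J25, 52A35, 90C25*

## 1 Introduction

Many iterative methods approach a common fixed point of a family of maps by applying one map at a time [2, 7]. For a finite family in $R^n$ the order hardly matters. If the maps are continuous and strictly quasi-nonexpansive, have a common fixed point, and are each used infinitely often, then the iterates converge to a common fixed point [8]. For a countable family this fails already for projections in the plane. The usual remedy is to regulate how often each map is used. For example, Browder's admissible control [3] requires every index to return after a bounded delay. See [1, 7, 11] for the later theory of infinite families and [15] for the quasi-cyclic order.

Such convergence theorems often survive summable errors [4]. The superiorization methodology [5] chooses these errors so as to reduce an objective function. Censor and Zaslavski [6] showed, for finitely many convex sets, that the resulting sequence either converges to a constrained minimizer or is eventually strictly Fejér monotone with respect to the minimizers.

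Zaslavski [16, 17] treated countable families by a different method. At time $t$ one examines the maps with indices in a window $\Omega_t$ and applies the one which moves the iterate farthest. He proved convergence, and the alternative above, when one map has a boundedly compact range and the windows increase to the whole family. The work per step then tends to infinity. This raises the question of how many maps really have to be examined together, if nothing is assumed about how often they are examined.

In this work we show that the answer is determined by dimension. We keep the assumptions of [17] on the maps, recalled in Section 2, and denote the map with the boundedly compact range by $T_0$.

* If $\mathrm{Fix}(T_0)$ has dimension $n$, it suffices that $T_0$ and any $2n$ other maps share a window infinitely often. Any number of arbitrary windows may occur in between (Theorem 4.1).
* The number $2n$ cannot be reduced when $T_0$ is the projection onto any closed convex set of dimension $n\ge 1$ in a space of larger dimension (Theorem 4.2).
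* In $R^n$, with no distinguished map, subfamilies of size $2n-1$ suffice, and for $n\ge 2$ those of size $2n-3$ do not.
* Under compactness alone, we characterize all requirements on joint occurrence which guarantee convergence. Apart from finitely many exceptional maps, every finite subfamily has to be covered (Theorem 8.1).

Section 9 transfers these results to the two superiorized algorithms of [17].

The first statement does not follow from Helly's theorem. We need a common fixed point among the cluster points of the iterates, and these lie on a sphere, where convex sets have no finite Helly number. Nor need any finite subfamily determine the solution set. The proof uses instead the fact that the steps of a bounded divergent trajectory must nearly cancel.

The number $2n$, limit directions of a series, and the decomposition of a positively spanning set into simplices come from Steinitz [14] and Reay [13]. Our examples use two known devices: turning a vector by many small projections, and imitating one projection by a long product of others [10, 12]. We are not aware of an earlier Helly-type condition on the control of such an algorithm.

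## 2 Preliminaries

Let $(X,\langle\cdot,\cdot\rangle)$ be a real Hilbert space. We write $B(x,r)$ for the closed ball and $P_C$ for the projection onto a closed convex set $C$. The dimension of a set is that of its affine hull. Cluster points are taken in the norm topology.

Assume that $T_i:X\to X$, $i=0,1,\dots$ are continuous, that
$$F:=\cap_{i=0}^\infty \mathrm{Fix}(T_i)\neq\emptyset,$$
and that $\|T_i(x)-z\|\le\|x-z\|$ for all $i$, all $x\in X$ and all $z\in \mathrm{Fix}(T_i)$. We use two properties from [17].

(A1) There is $\bar c>0$ such that $\|T_i(x)-z\|^2+\bar c\|T_i(x)-x\|^2\le\|x-z\|^2$ for all such $i,x,z$.

(A2) For all $M,\gamma>0$ there is $\delta>0$ such that, for every $i$, the relations $x,z\in B(0,M)$, $z\in\mathrm{Fix}(T_i)$ and $\|T_i(x)-x\|\ge\gamma$ imply $\|T_i(x)-z\|\le\|x-z\|-\delta$.

Projections onto closed convex sets satisfy (A1), which implies (A2). *We always assume (A2).*

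Our main argument needs less structure. Let $C_0,C_1,\dots$ be closed sets with a common point. A *Fejér process* consists of points $x_t,y_t\in X$ and indices $j(t)$, $t\ge0$, such that
$$\|y_t-w\|\le\|x_t-w\|\ \text{ for } w\in C_{j(t)},\qquad \sum_{t=0}^\infty\|x_{t+1}-y_t\|<\infty. \tag{2.1}$$
In all proofs we place the origin at a common point of the sets and put
$$d_t=y_t-x_t,\quad b_t=\tfrac12(\|x_t\|^2-\|y_t\|^2),\quad H_t=\{w:\ \langle d_t,w\rangle+b_t\ge0\}.$$
For every $w\in X$,
$$\|y_t-w\|^2=\|x_t-w\|^2-2(\langle d_t,w\rangle+b_t). \tag{2.2}$$
Hence $C_{j(t)}\subset H_t$ and $b_t\ge0$. Since $\|x_{t+1}\|\le\|x_t\|+\|x_{t+1}-y_t\|$, the sequence $\|x_t\|$ converges. Telescoping and (2.1) now give
$$\sum_{t=0}^\infty b_t<\infty,\qquad \sup_N\Big\|\sum_{t=0}^{N}d_t\Big\|<\infty. \tag{2.3}$$

**Lemma 2.1.** *Let $p$ be a cluster point of $\{x_t\}$. Assume that there are $\rho>0$ and summable numbers $\epsilon_t\ge0$ such that $\langle d_t,p\rangle\ge-\epsilon_t$ for all large $t$ with $x_t\in B(p,\rho)$. Then $x_t\to p$.*

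*Proof.* By (2.1), (2.2) and boundedness, there are summable $\eta_t\ge 0$ such that $\|x_{t+1}-p\|^2\le\|x_t-p\|^2+\eta_t$ for all these $t$. Given $\delta\in(0,\rho)$, choose a large $s$ with $\|x_s-p\|^2+\sum_{t\ge s}\eta_t\le\delta^2$. By induction, $\|x_t-p\|\le\delta$ for all $t\ge s$. □

## 3 The Common Fixed Point Problem

Let $\Omega_t\subset\{0,1,\dots\}$, $t\ge 0$, be nonempty finite sets, called *windows*, and let $\Delta_t\ge0$ satisfy $\sum_t\Delta_t<\infty$. We seek a point of $F$ by the algorithm of [16, 17].

Initialization: take any $x_0\in X$.

Iterative step: find $j(t)\in\Omega_t$ which maximizes $\|T_i(x_t)-x_t\|$ over $i\in\Omega_t$, and take
$$x_{t+1}\in B(y_t,\Delta_t),\qquad\text{where } y_t=T_{j(t)}(x_t). \tag{3.1}$$

We call $\{x_t\}$ a *trajectory*. It is *exact* if $x_{t+1}=y_t$ for all $t$. Every trajectory gives a Fejér process with $C_i=\mathrm{Fix}(T_i)$. Windows with one element give the usual sequential methods. The compactness assumption of [17] is
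$$cl(T_0(X))\cap B(0,r)\ \text{ is compact for all } r>0. \tag{3.2}$$

Let $S$ be a finite set of indices. Suppose that there are disjoint finite intervals of times $I_1,I_2,\dots$ with
$$S\subset\cup_{t\in I_k}\Omega_t,\qquad k=1,2,\dots.$$
We call $S$ *recurrent* if the lengths $|I_k|$ can be chosen bounded, and *weakly recurrent* if they can be chosen with $\sum_k|I_k|^{-1}=\infty$. In particular, a set contained in infinitely many windows is recurrent. Both the increasing windows of [16, 17] and admissible control make *every* finite set recurrent. Weak recurrence is the quasi-cyclic condition, imposed on $S$ alone.

**Lemma 3.1.** *For every trajectory, $d_t\to0$. Let $S$ be recurrent, or let $S$ be weakly recurrent and (A1) hold. Assume either that $\dim X<\infty$, or that $0\in S$ and (3.2) holds. Then some cluster point of the trajectory is fixed by all $T_i$, $i\in S$.*

*Proof.* We have $\|x_t\|-\|y_t\|\to0$, so (A2) gives $d_t\to0$. We claim that
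$$\liminf_{k\to\infty}\sum_{t\in I_k}\|d_t\|=0. \tag{3.3}$$
This is clear for bounded lengths. Under (A1), (2.3) gives $\sum\|d_t\|^2<\infty$. If the sums in (3.3) were eventually at least $\delta>0$, then $\sum_{t\in I_k}\|d_t\|^2\ge\delta^2/|I_k|$, which contradicts $\sum|I_k|^{-1}=\infty$.

Along a subsequence, the sets $\{x_t:t\in I_k\}$ therefore have diameters tending to zero. For $i\in S$ choose $t(i,k)\in I_k$ with $i\in\Omega_{t(i,k)}$. By the choice of $j(t)$,
$$\|T_i(x_{t(i,k)})-x_{t(i,k)}\|\le\|d_{t(i,k)}\|\to0.$$
By finite dimensionality, or by this relation for $i=0$ and (3.2), a further subsequence of these sets converges to a point $p$. Continuity gives $T_i(p)=p$ for $i\in S$. □

## 4 The First Main Result

**Theorem 4.1.** *Let $n\ge1$ and assume one of the following conditions.*

(a) *(3.2) holds, $\dim\mathrm{Fix}(T_0)\le n$, and every set consisting of $0$ and $2n$ other indices is recurrent.*

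(b) *$X=R^n$, and every set of $2n-1$ indices is recurrent.*

*Then every trajectory converges in norm to a point of $F$. If (A1) holds, weak recurrence may replace recurrence.*

*In case (b), fix the maps, the windows, $\{\Delta_t\}$ and $M,\epsilon>0$. Then there is an integer $q$ such that each trajectory with $\|x_0\|\le M$ has a point $z\in F$ with $\|x_t-z\|\le\epsilon$ for all $t\ge q$.*

For example, suppose that maps of $R^n$ arrive in an order which we cannot influence, each of them infinitely often. Let the window consist of the new map and some stored ones. Run through a list in which every set of $2n-1$ indices occurs infinitely often. Store the members of the current set as they arrive, and clear the memory after the last one has arrived. Then (b) holds. Thus storing $2n-2$ maps gives convergence for every order of arrival.

**Theorem 4.2.** (a) *Let $1\le n<\dim X$ and $T_0=P_C$, where $C$ is any closed convex set of dimension at least $n$. There are projections $T_1,T_2,\dots$ onto closed half-spaces with $F\ne\emptyset$, and windows, with the following properties. Every set consisting of $0$ and $2n-1$ other indices equals $\Omega_t$ infinitely often, and some exact trajectory does not converge, even weakly.*

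(b) *In $R^2$, with $T_0$ the identity, there is such an example in which every set consisting of $0$ and two other indices equals $\Omega_t$ infinitely often.*

So the number $2n$ in Theorem 4.1(a) is exact when $\dim X>n$. For the projection onto an infinite-dimensional compact convex set, no finite number suffices.

Let $h(n)$ be the least number which can replace $2n-1$ in Theorem 4.1(b). Theorem 4.2(a), applied with $C=X=R^n$ and with $n-1$ in place of $n$, and Theorem 4.2(b) give
$$2n-2\le h(n)\le 2n-1\quad(n\ge2),\qquad h(2)=3.$$
For $n\ge3$ we do not decide between these two values.

## 5 Auxiliary Lemmas

Fix a Fejér process. We say that a compact set $G$ has *property* $(P_m)$ if any $m$ of the sets $H_t$, not necessarily distinct, have a common point in $G$. Property $(P_0)$ means that $G\ne\emptyset$. The set $G$ need not be convex.

**Lemma 5.1.** *Let $G$ have $(P_m)$, $m\ge1$, and let $\{t_k\}$ be any sequence of times. Let $G'$ be a compact set containing all cluster points of all sequences $w_k\in G\cap H_{t_k}$. Then $G'$ has $(P_{m-1})$.*

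*Proof.* Fix $m-1$ of the sets $H_t$. For each $k$ they have a common point $w_k\in G\cap H_{t_k}$. A cluster point of $\{w_k\}$ belongs to all of them and to $G'$. □

Let $W$ be a finite-dimensional subspace and $g_t=P_W(d_t)$. We call $u\in W$ a *limit direction for $W$* if there are times $t_k$, not necessarily distinct, such that
$$g_{t_k}\ne0,\qquad g_{t_k}/\|g_{t_k}\|\to u,\qquad b_{t_k}/\|g_{t_k}\|\to0.$$
On $W$, the inequality defining $H_t$ reads $\langle g_t,w\rangle+b_t\ge0$. Thus for such $u$ and $m\ge1$, Lemma 5.1 gives
$$G\subset W\text{ has }(P_m)\ \Longrightarrow\ \{w\in G:\ \langle u,w\rangle\ge0\}\text{ has }(P_{m-1}). \tag{5.1}$$

**Lemma 5.2.** *Assume that $\sum_t\|P_W(d_t)\|=\infty$. Then for some $k\ge1$ there are limit directions $u_0,\dots,u_k$ for $W$ which span a $k$-dimensional subspace and satisfy $\sum_{s=0}^k\lambda_su_s=0$ with all $\lambda_s>0$.*

*Proof.* The set $U$ of limit directions is compact. Suppose that $0$ is not in its convex hull. Then there is $w\in W$ with $\langle u,w\rangle>1$ for all $u\in U$ (any $w$ will do if $U$ is empty). There is $\delta>0$ such that
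$$b_t\le\delta\|g_t\|\ \Longrightarrow\ \langle g_t,w\rangle\ge\|g_t\|,$$
since otherwise we would obtain $u\in U$ with $\langle u,w\rangle\le1$. The sum of $\|g_t\|$ over the times with $b_t>\delta\|g_t\|$ is finite by (2.3). Hence $\sum_{t\le N}\langle g_t,w\rangle\to\infty$, contrary to (2.3).

Take a minimal subset of $U$ whose convex hull contains $0$. By Carathéodory's theorem it is affinely independent, and by minimality all its coefficients are positive. It has $k+1\ge2$ elements. Its affine hull contains $0$ and so equals its span, which therefore has dimension $k$. □

**Lemma 5.3.** *For every finite-dimensional subspace $V$ there are subspaces $V=W_0\supset\dots\supset W_r$, with $k_i:=\dim W_i-\dim W_{i+1}\ge1$, such that:*

(i) $\sum_t\|P_{W_r}(d_t)\|<\infty$;

(ii) *if $G\subset W_i$ has $(P_m)$ and $m\ge k_i+1$, then $G\cap W_{i+1}$ has $(P_{m-k_i-1})$;*

(iii) *if $k_i=1$, then both unit vectors of $W_i\cap W_{i+1}^\perp$ are limit directions for $W_i$.*

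*Proof.* If $\sum_t\|P_{W_i}(d_t)\|<\infty$, stop. Otherwise apply Lemma 5.2 to $W_i$, and let $W_{i+1}$ be the orthogonal complement of $u_0,\dots,u_k$ in $W_i$. A vector $w\in W_i$ with $\langle u_s,w\rangle\ge0$ for all $s$ lies in $W_{i+1}$, because $\sum\lambda_s\langle u_s,w\rangle=0$. So (ii) follows from $k+1$ applications of (5.1). If $k=1$, then $u_1=-u_0$, which gives (iii). The dimension decreases at each step, so the construction stops. □

## 6 Proof of Theorem 4.1

We first prove the Helly-type statement for arbitrary Fejér processes.

**Proposition 6.1.** *Let $n\ge 1$. In a Fejér process, $\{x_t\}$ converges to a point of $\cap_iC_i$ in each of the following cases.*

(a) *$\dim C_0\le n$, and any $2n$ of the sets $C_i$ contain a common cluster point lying in $C_0$.*

(b) *$X=R^n$, $d_t\to0$, and any $2n-1$ of the sets $C_i$ contain a common cluster point.*

*Proof.* Every $C_i$ contains a cluster point, so it suffices to prove convergence.

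(a) Let $V$ be the span of $C_0$. Since $0\in C_0$, we have $\dim V\le n$. The set $G$ of cluster points in $C_0$ is compact, and it has $(P_{2n})$ because $C_{j(t)}\subset H_t$. In Lemma 5.3,
$$\sum_{i<r}(k_i+1)\le2\sum_{i<r}k_i\le2n. \tag{6.1}$$
By (ii) there is $p\in G\cap W_r$. By (i), $\sum_t|\langle d_t,p\rangle|<\infty$. Lemma 2.1 gives $x_t\to p$.

(b) Suppose that $\{x_t\}$ diverges. The set $G$ of all its cluster points has $(P_{2n-1})$. It lies on the sphere of radius $\lim\|x_t\|>0$ about the origin. Apply Lemma 5.3 with $V=R^n$. If the first sum in (6.1) were at most $2n-1$, the argument for (a) would give convergence. Therefore $r=n$ and all $k_i=1$.

Choose unit vectors $a_i\in W_i\cap W_{i+1}^\perp$. They form an orthonormal basis. By (ii), $G\cap W_{n-1}$ has $(P_1)$. Fix a point $p$ of this set, and note that
$$G\cap W_{n-1}\subset\{p,-p\}. \tag{6.2}$$

Since $\{x_t\}$ does not converge to $p$, Lemma 2.1 provides, for each $k\ge1$, a time $t_k\ge k$ with
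$$\|x_{t_k}-p\|\le1/k,\qquad c_k:=-\langle d_{t_k},p\rangle>kb_{t_k}.$$
Put $q_k=d_{t_k}/c_k$, so that $\langle q_k,p\rangle=-1$. The identity $\langle d_t,x_t+d_t/2\rangle=-b_t$ gives
$$1-b_{t_k}/c_k=\langle q_k,\ x_{t_k}+d_{t_k}/2-p\rangle.$$
The left side tends to $1$ and the second factor on the right tends to $0$. Thus $\|q_k\|\to\infty$.

Let $i$ be the largest index for which $\langle q_k,a_i\rangle$ is unbounded. Since $a_{n-1}$ is parallel to $p$, we have $i\le n-2$. For $n=1$ this is already a contradiction. Otherwise pass to a subsequence, and change the sign of $a_i$ if necessary, so that
$$0<\langle q_k,a_i\rangle\to\infty,\qquad P_{W_{i+1}}(q_k)\to v.$$
As $p\in W_{i+1}$, we have $\langle v,p\rangle=-1$.

By (ii), $G\cap W_i$ has $(P_{2n-1-2i})$. By (iii) and (5.1), the set
$$G_1=\{w\in G\cap W_i:\ \langle a_i,w\rangle\le0\}$$
has $(P_{2n-2-2i})$. If $w_k\in G_1\cap H_{t_k}$, then
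$$0\le\langle q_k,a_i\rangle\,|\langle a_i,w_k\rangle|\le\langle P_{W_{i+1}}(q_k),w_k\rangle+b_{t_k}/c_k.$$
Hence every cluster point of $\{w_k\}$ lies in
$$G_2=\{w\in G\cap W_{i+1}:\ \langle v,w\rangle\ge0\}.$$
By Lemma 5.1, $G_2$ has $(P_{2n-3-2i})$. After $n-2-i$ further applications of (ii), $G_2\cap W_{n-1}$ has $(P_1)$. By (6.2) and $\langle v,p\rangle=-1$, this set is $\{-p\}$. So $-p$ is a cluster point which belongs to every $H_t$. Lemma 2.1 with $\epsilon_t=b_t$ gives $x_t\to-p$, a contradiction. □

The convergence assertions of Theorem 4.1 follow from Lemma 3.1 and Proposition 6.1.

It remains to find $q$ in case (b). The trajectories with $\|x_0\|\le M$ are uniformly bounded. Since the windows are finite and the maps are continuous, these trajectories form a compact set in the product topology. Choose $s$ with $\sum_{t\ge s}\Delta_t\le\epsilon/2$. The open sets defined by $\mathrm{dist}(x_t,F)<\epsilon/2$, $t\ge s$, cover this compact set, so those with $s\le t\le q$ cover it for some $q$. If $z\in F$ and $\|x_t-z\|<\epsilon/2$ for some $t\ge s$, then (3.1) keeps all later iterates in $B(z,\epsilon)$. This proves Theorem 4.1.

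## 7 Proof of Theorem 4.2

We begin with a way of turning a vector. Let $p,p'$ be orthonormal, $0<\phi\le\pi$, $N\ge3$ and $\theta=\phi/N$. Put
$$p_k=p\cos k\theta+p'\sin k\theta,\qquad \nu_k=-p\sin k\theta+p'\cos k\theta.$$
Since $\langle\nu_k,p_{k-1}\rangle=-\sin\theta<0$, the projection onto $\{w:\langle\nu_k,w\rangle\ge0\}$ maps $rp_{k-1}$ to $r\cos\theta\,p_k$ for $r>0$. These $N$ projections turn $rp$ through the angle $\phi$. They multiply its norm by $\cos^N(\phi/N)$, which tends to $1$ as $N\to\infty$.

(a) The set $C$ contains an $n$-dimensional ball. After a translation and a dilation, it contains
$$E=\{\pm e_1,\dots,\pm e_n\},$$
where $e_1,\dots,e_n$ are orthonormal. Choose a unit vector $e_0$ orthogonal to $E$. A *trip* from $p\in E$ to $p'\in E$ turns a positive multiple of $p$ first to the direction $e_0$ and then to the direction $p'$.

The normal of each half-space used in a trip lies in one of the planes $\mathrm{span}\{e_0,e_i\}$. Such a half-space therefore omits at most one point of $E$. Consequently, any $2n-1$ of these half-spaces have a common point in $E$.

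Let $S_1,S_2,\dots$ list the $(2n-1)$-element sets of positive integers, each infinitely often. Start at $x_0=e_1$. Each half-space used in a trip receives the least unused positive index $i$, and the window at that step is $\{i\}$. Stage $k$ has three parts.

1. Make trips to $-e_1$ and to $e_1$. Repeat them until all indices of $S_k$ have been assigned.
2. Make a trip to a point of $E$ which lies in all half-spaces with indices in $S_k$.
3. Use the window $\{0\}\cup S_k$.

At part 3 the iterate is $rp$ with $0<r\le1$ and $p\in E$. It lies in $C$ and in all half-spaces of the window, so it does not move.

Choose the numbers $N$ so large that the product of all the factors $\cos^N(\phi/N)$ is at least $1/2$. All our sets contain $0$, so $F\ne\emptyset$. The trajectory is exact, and each of the inequalities $\langle x_t,e_1\rangle\ge1/2$ and $\langle x_t,e_1\rangle\le-1/2$ holds infinitely often.

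(b) Any two closed half-planes whose boundaries pass through $0$ contain a common unit vector. Repeat the construction with two-element sets $S_k$, allowing turns to arbitrary directions of the plane. In part 2 turn to such a common vector. This proves Theorem 4.2.

## 8 The Second Main Result

We now assume compactness without a bound on the dimension and, as in [17], put the index $0$ in every window. Let $\mathcal K$ be a collection of finite sets of positive integers whose union is $\{1,2,\dots\}$. We say that $\mathcal K$ *forces convergence* if every trajectory converges to a point of $F$ whenever

* $X$ is a Hilbert space, and the maps satisfy (3.2) and the assumptions of Section 2;
* $0\in\Omega_t$ for all $t$, and each member of $\mathcal K$ is contained in infinitely many windows.

This notion concerns all sequences of windows with the stated property. A particular sequence may give convergence for other reasons, such as admissibility.

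**Theorem 8.1.** *The collection $\mathcal K$ forces convergence if and only if there is a finite set $J$ such that every finite set of positive integers disjoint from $J$ is contained in a member of $\mathcal K$.*

*If there is no such $J$, then an exact trajectory can fail to converge weakly, with $T_0$ the projection onto a compact convex set and all other $T_i$ projections onto closed linear subspaces.*

*Proof. Sufficiency.* We combine compactness with the usual argument for finite families [8]. The cluster points lying in $\mathrm{Fix}(T_0)$ form a compact set by (3.2). Lemma 3.1 and the finite intersection property give a cluster point $p$ fixed by all but finitely many $T_i$. The displacements of the finitely many maps which do not fix $p$ are bounded away from zero on some ball $B(p,\rho)$. Since $d_t\to0$, we have $p\in\mathrm{Fix}(T_{j(t)})\subset H_t$ for all large $t$ with $x_t\in B(p,\rho)$. By Lemma 2.1, $x_t\to p$. Every set $\{0,i\}$ is recurrent, so $p\in F$ by Lemma 3.1.

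*Necessity.* If no $J$ exists, we can choose disjoint finite sets $A_1,A_2,\dots$ of positive integers, none of them contained in a member of $\mathcal K$. Their sizes $m_l$ are at least $2$. We arrange that the maps indexed by $A_l$ together imitate the projection onto a line, while any proper part of them imposes almost no restriction. For positive indices outside $\cup_lA_l$ we take the identity.

*Step 1. The subspaces.* Let $V_0=R^2$, with orthonormal basis $e_1,e_2$. Define
$$Y_l=(V_{l-1})^{m_l-1},\qquad V_l=V_{l-1}\oplus Y_l,$$
and let $X$ be the Hilbert sum $V_0\oplus Y_1\oplus Y_2\oplus\cdots$. Suppose that a unit vector $u_l\in V_{l-1}$ has been chosen. For $x\in X$ write $P_{V_l}(x)=(v,h_1,\dots,h_{m_l-1})$ and put
$$h_0=2^{-l}m_l^{-1}(v-\langle v,u_l\rangle u_l),\qquad h_{m_l}=0.$$
The equations
$$h_{s-1}=h_s,\qquad s=1,\dots,m_l, \tag{8.1}$$
define $m_l$ closed subspaces of $X$. Assign the projections onto them to the indices in $A_l$. Each subspace contains $u_l$ and $V_l^\perp$, so these projections leave $V_{l'}$ invariant for $l'\ge l$. Their common fixed points in $V_l$ form the line $Ru_l$.

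Let $S\in\mathcal K$ and $e\in\{e_1,e_2\}$, and suppose that $u_1,\dots,u_l$ are defined. We construct a vector $w\in V_l$ with $P_{V_0}(w)=e$ which is fixed by all maps with indices in $S\cap(A_1\cup\dots\cup A_l)$. Suppose that its component $v\in V_{k-1}$ is known. Choose an equation of level $k$, say the $s$th, whose index is not in $S$. Set $h_i=h_0$ for $i<s$ and $h_i=0$ for $i\ge s$. All other equations of this level then hold, and the new component has norm at most $2^{-k}\|v\|$. Hence $\|w\|^2\le\prod_k(1+4^{-k})<4$, and $w$ lies in the compact convex set
$$K=\{x:\ \|P_{V_0}(x)\|\le1,\ \|P_{Y_k}(x)\|\le2^{1-k}\text{ for all }k\ge1\}.$$

*Step 2. The lines.* Let $S_1,S_2,\dots$ list the members of $\mathcal K$, each infinitely often. Put $w_0=u_1=e_1$.

At stage $k\ge1$, keep choosing $u_l=w_{k-1}/\|w_{k-1}\|$ until maps have been assigned to every $A_l$ which meets $S_k$. Use Step 1 to obtain $w_k\in K$ fixed by all maps indexed by $S_k$, with $e=e_2$ for odd $k$ and $e=e_1$ for even $k$. Let the next vectors $u_l$ be the normalized points of a fine equal subdivision of the segment $[w_{k-1},w_k]$, ending with $u_{l_k}=w_k/\|w_k\|$.

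The points of this segment have norm greater than $1/2$, as their $V_0$-components show. Therefore all $u_l$ lie in $2K$, and normalization is Lipschitz on the segment. By taking the subdivisions fine enough we ensure that
$$\sum_{l=1}^\infty\|u_{l+1}-u_l\|^2\le1/2. \tag{8.2}$$

*Step 3. The trajectory.* Start at $x_0=u_1$. Phase $l$ begins at a point of $V_{l-1}$ and applies the maps of $A_l$ cyclically, with windows $\{0,i\}$. Cyclic projections onto finitely many closed subspaces converge to the projection onto their intersection [9]. So we can stop after at least one cycle, at distance at most $2^{-l-2}$ from $Ru_l$. If $l=l_k$, add one step with the window $\{0\}\cup S_k$, applying a map of largest displacement among those indexed by $S_k$.

All projections in phase $l$ fix $u_l$. Thus $c_l=\langle x_t,u_l\rangle$ is constant during this phase, and the distance from $Ru_l$ does not increase. Since $\|x_t\|\le1$,
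$$c_{l+1}\ge c_l\langle u_l,u_{l+1}\rangle-2^{-l-2}\ge c_l-\tfrac12\|u_{l+1}-u_l\|^2-2^{-l-2}.$$
As $c_1=1$, (8.2) gives $c_l\ge1/2$ for all $l$.

During phase $l+1$ the iterates stay within $\|u_{l+1}-u_l\|+2^{-l-2}$ of the point $c_{l+1}u_{l+1}\in2K$. So $\mathrm{dist}(x_t,2K)\to0$, and $\{x_t\}$ is relatively compact. Let $T_0$ be the projection onto the closed convex hull of $\{0\}\cup\{x_t:t\ge0\}$, which is compact. This map fixes every iterate. Hence each of our steps has the largest displacement in its window, and $\{x_t\}$ is an exact trajectory. Also $0\in F$.

At the end of phase $l_k$, the $V_0$-component of the iterate is within $2^{-l_k-2}$ of $\lambda_ke$, where $\lambda_k=c_{l_k}/\|w_k\|\ge1/4$ and $e$ alternates between $e_2$ and $e_1$. Thus the trajectory does not converge weakly. □

## 9 Superiorization

Let $f:X\to R^1$ be convex and continuous. The first algorithm of [17] for the problem
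$$f(x)\to\min,\quad x\in F$$
is as follows.

Initialization: take any $x_0\in X$.

Iterative step: choose $u_t\in\partial f(x_t)$ and $\alpha_t>0$, and put $v_t=x_t-\alpha_tu_t$. Find $j(t)\in\Omega_t$ which maximizes $\|T_i(v_t)-v_t\|$ over $i\in\Omega_t$, and set $x_{t+1}=T_{j(t)}(v_t)$.

We assume that
$$\sum_{t=0}^\infty\alpha_t(1+\|u_t\|)<\infty. \tag{9.1}$$
This holds if $\alpha_t=\beta_t/(1+\|u_t\|)$ with summable $\beta_t>0$. It also holds under the assumptions on $f$, $x_0$ and $\alpha_t$ in [17, Section 4], since the bound on $\|u_t\|$ proved there does not depend on the windows.

**Theorem 9.1.** *Assume (9.1). Let the maps and windows satisfy the hypotheses of Theorem 4.1, or those of Section 8 for a collection which forces convergence. Then $\{x_t\}$ converges in norm to some $x_*\in F$, and one of the following holds.*

(i) *$x_*$ minimizes $f$ on $F$.*

(ii) *$x_*$ does not minimize $f$ on $F$, and for each $\Delta>0$ there is $t_0$ such that*
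$$\|x_{t+1}-z\|^2\le\|x_t-z\|^2-\Delta\alpha_t$$
*for all $t\ge t_0$ and all $z\in F$ with $f(z)\le f(x_*)-\Delta$. For small $\Delta$ these points include all minimizers.*

*Proof.* The sequence $\{v_t\}$ is a trajectory with $\Delta_t=\alpha_{t+1}\|u_{t+1}\|$. It therefore converges to some $x_*\in F$, and so does $\{x_t\}$. The rest is the argument of [6, 17]. Since $f$ is Lipschitz near $x_*$, the vectors $u_t$ are bounded. For large $t$ we have $\alpha_t\|u_t\|^2\le\Delta/2$ and $f(x_t)\ge f(x_*)-\Delta/4$. For $z$ as in (ii), it follows that
$$\begin{aligned}\|x_{t+1}-z\|^2&\le\|v_t-z\|^2\\&\le\|x_t-z\|^2+\alpha_t^2\|u_t\|^2-2\alpha_t(f(x_t)-f(z))\\&\le\|x_t-z\|^2-\Delta\alpha_t.\qquad\square\end{aligned}$$

The counterexamples of Theorems 4.2 and 8.1 apply to this algorithm too. It suffices to take a coercive convex $f$ which is constant on a large ball.

The second algorithm of [17] treats inequalities. Let $f_i:R^n\to R^1$, $i\ge0$, be convex functions with a common Lipschitz constant on each bounded set. Put $C_i=\{x:f_i(x)\le0\}$ and assume that $F=\cap_iC_i\ne\emptyset$. Let $\gamma_t\ge0$ tend to zero. Define $v_t$ as before, and let $j(t)$ maximize $f_i(v_t)$ over $i\in\Omega_t$. If $f_{j(t)}(v_t)\le\gamma_t$, set $x_{t+1}=v_t$. Otherwise choose $l_t\in\partial f_{j(t)}(v_t)$, which is nonzero since $F\neq\emptyset$, and set
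$$x_{t+1}=v_t-f_{j(t)}(v_t)\|l_t\|^{-2}l_t.$$

**Theorem 9.2.** *For this algorithm, assume (9.1) and let every set of $2n-1$ indices be weakly recurrent. Then the conclusions of Theorem 9.1 hold.*

*Proof.* Either $x_{t+1}=v_t$, or $x_{t+1}$ is the projection of $v_t$ onto a half-space containing $C_{j(t)}$. Thus the pairs $(v_t,x_{t+1})$ form a Fejér process with $\|d_t\|^2\le2b_t$. In particular, $\sum\|d_t\|^2<\infty$, and (3.3) holds for every weakly recurrent set $S$.

The sequence $\{v_t\}$ is bounded, so there is $L>0$ such that
$$f_i(v_t)\le f_{j(t)}(v_t)\le\max\{\gamma_t,L\|d_t\|\},\qquad i\in\Omega_t.$$
The right side tends to zero. As in Lemma 3.1, some cluster point of $\{v_t\}$ satisfies all inequalities indexed by $S$. Proposition 6.1(b) gives convergence to a point of $F$, and the last estimate in the proof of Theorem 9.1 applies unchanged. □
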